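# Dynamic Bayes Portfolio Construction in Polynomial Time: Gaussian Returns with a Log-Concave Prior on the Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor who trades repeatedly learns from her returns, and her Bayes-optimal portfolio must anticipate this learning. Standard methods for the resulting dynamic program take time exponential in the number of assets or in the horizon. We consider exponential utility, Gaussian returns with known covariance, any log-concave prior on the drift, and any convex constraint or holding cost. We assume at least one past observation, and access to posterior draws and to the proximal map of the cost. We then compute a strategy whose certainty equivalent is within $\varepsilon$ of the exact optimum. The number of operations is polynomial in the number of assets, the horizon, $1/\varepsilon$ and the magnitude of the data.

The method has two extensions. Without constraints or costs, it is polynomial for every prior supported on drifts of bounded Sharpe ratio. For any log-concave law of the return path with bounded condition number, it is quasi-polynomial. Some structure is necessary: for Gaussian mixtures whose drift may change, the two-period problem is already NP-hard.

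## 1 Introduction

Portfolio construction trades expected return against risk (Markowitz, 1952), and expected returns are hard to estimate. A Bayesian investor accounts for this by maximizing her posterior expected utility. With exponential utility of risk parameter $\lambda$, data $H_n$ and decision set $\mathcal D$, she solves

$$\min_{\delta\in\mathcal D}\ \log \mathbb E\big[e^{-\lambda\delta^\top Y_{n+1}}\mid H_n\big].\tag{1}$$

Nguyen, Ridgway and Vernade (2024) write (1) as a saddle-point problem against an exponentially tilted posterior. They restrict the tilted measure to a mean-field family and compute it by a fixed-point iteration. The result is an approximate decision for a single period.

An investor with a horizon of $T$ periods faces a different problem. Her future beliefs are correlated with today's returns, so repeating (1) is not optimal, and its position can be too large by a factor of order $T/n$ (Section 4.1). With continuous and unconstrained trading, the market is complete and explicit formulas exist (Karatzas and Zhao, 2001; Bismuth et al., 2019). Constraints and discrete trading both destroy completeness. One then uses grids in low dimension (Barberis, 2000) or regression on simulated paths (Brandt et al., 2005). To our knowledge, no algorithm was known to be polynomial jointly in the dimension, the horizon and the inverse accuracy, even for a Gaussian prior and long-only portfolios.

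**Contributions.** We keep the tilted measure of Nguyen et al. but represent it exactly, as the solution of a fixed-point equation on Wiener space (**Section 3**). We bound the Lipschitz constant of this equation in three models (**Section 4**) and obtain the following guarantees (**Section 5**).

- For Gaussian returns with known covariance, a log-concave prior on the drift, $n\ge1$ and any convex cost, an $\varepsilon$-optimal strategy needs polynomially many posterior draws and proximal steps (Theorem 2).
- In the same Gaussian model without constraints or costs, this holds for every prior with bounded Sharpe ratio. The exponent depends on the bound (Theorem 3).
- For log-concave path laws with bounded condition number, the cost is quasi-polynomial. It is polynomial if each date interacts with boundedly many others (Theorem 4).
- For Gaussian mixtures with a changing drift, two periods are NP-hard, although inference and problem (1) are easy (Theorem 5).

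Appendix A discusses the closest algorithms and the origin of our tools.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The vector $Z\in\mathbb R^d$ is standard Gaussian, with law $\phi$. For a closed proper convex function $\chi$, let $\operatorname{prox}(m)=\arg\min_\delta\{\chi(\delta)+|\delta-m|^2/2\}$. Both $\operatorname{prox}$ and $\mathrm{Id}-\operatorname{prox}$ are 1-Lipschitz. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2 Problem Setting

The investor has observed $H_n=(Y_1,\dots,Y_n)$, with $Y_t\in\mathbb R^d$, and trades in periods $n+1,\dots,N=n+T$. A *strategy* chooses $\delta_t$ from $Y_1,\dots,Y_{t-1}$, possibly at random. Its wealth and certainty equivalent are

$$W_t=\sum_{n<i\le t}\big(\delta_i^\top Y_i-\chi(\delta_i)\big),\qquad \mathrm{CE}=-\log\mathbb E\big[e^{-W_N}\mid H_n\big].$$

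The expectation covers the posterior predictive law and the strategy's own randomness. The cost $\chi$ is closed, proper and convex. A constraint $\delta\in\mathcal D$, such as the simplex, corresponds to $\chi=+\infty$ outside $\mathcal D$.

A strategy is *$\varepsilon$-optimal* if its CE is within $\varepsilon$ of the supremum over all strategies. We have set $\lambda=1$, so wealth is measured in units of $1/\lambda$. This normalization, like any invertible linear change of the returns, is absorbed into $\delta$ and $\chi$.

Write the predictive law of $y=(y_{n+1},\dots,y_N)$ as a multiple of $e^{\Psi_N(y)}\phi^{\otimes T}(dy)$. Define backwards

$$F_t(\delta)=\log\mathbb E\,e^{\Psi_t(y_{<t},Z)-\delta^\top Z},\qquad \Psi_{t-1}(y_{<t})=\min_\delta\{\chi(\delta)+F_t(\delta)\},\tag{2}$$

and let $\delta_t^*$ be the minimizer. It exists and is unique in all our models.

For any strategy, put $\Delta_t=\chi(\delta_t)+F_t(\delta_t)-\Psi_{t-1}\ge0$. Under $\phi^{\otimes T}$, the conditional mean of $e^{\Psi_t-W_t}$ given the past and $\delta_t$ is $e^{\Psi_{t-1}-W_{t-1}+\Delta_t}$. Hence $\delta^*$ is optimal, and a strategy is $\varepsilon$-optimal whenever

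$$\mathbb E[e^{\Delta_t}\mid\text{past}]\le e^{\varepsilon/T}\quad\text{for every }t\text{ and every history}.\tag{3}$$

**Computational model.** An *operation* is an arithmetic operation on vectors of $\mathbb R^d$, a uniform or Gaussian draw, a call to $\operatorname{prox}$, or a call to the model oracle of Section 4. Evaluating a simulated Brownian path at one time is also an operation. Paths are generated on demand by Brownian-bridge interpolation, with bookkeeping polynomial in the number of operations.

## 3 Dynamic Exponential Utility Maximization as a Fixed-Point Problem

### 3.1 Main Observation

The dynamic counterpart of the tilted posterior is the predictive law reweighted by $e^{-W_N}$ under the optimal strategy. By (2), its transition kernels are

$$q_t(dy)\propto e^{\Psi_t(y_{<t},y)-\delta_t^{*\top}y}\,\phi(dy).$$

Fix integers $n\le a<b\le N$ and the history up to time $a$, and put $\ell=b-a$. We call $[a,b]$ an *epoch*. Let $B$ be a Brownian motion on $[a,b]$ with $B_a=0$, and let $\mathbb E_u$ be the conditional expectation given $B$ up to time $u$. For square-integrable functionals $G=(G_t)_{a<t\le b}$ of $B$, define

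$$h_t(G)=\int_{t-1}^t\mathbb E_u[G_t]\,du-\operatorname{prox}\big(\mathbb E_{t-1}G_t\big).$$

We write $\nabla_t$ for the gradient in $y_t$.

**Theorem 1.** *Suppose that, for $a<t\le b$, the gradient of $\Psi_t$ is Lipschitz and $y_t\mapsto\nabla_t\Psi_t$ is $\gamma_0$-Lipschitz with $\gamma_0<1$. Then there is a sequence $\tilde Y$, adapted to $B$ and with transition kernels $q_t$, such that*

$$G_t=\nabla_t\Psi_b(\tilde Y),\qquad \tilde Y_t=B_t-B_{t-1}+h_t(G),\qquad \delta_t^*=\operatorname{prox}(\mathbb E_{t-1}G_t).\tag{4}$$

The intermediate value functions do not appear in (4). The proof uses two classical facts. For $v\in[0,1]$, write $f^v(x)=\log\mathbb E\,e^{f(x+\sqrt vZ)}$.

**Lemma 1.** *If $\nabla f$ is $\gamma$-Lipschitz with $\gamma<1$, then for $0<v\le1$ the function $f^v$ is smooth and $-\gamma I\preceq\nabla^2f^v\preceq\frac{\gamma}{1-\gamma}I$. If $f$ is convex, so is $f^v$.*

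*Proof.* Smoothness comes from Gaussian convolution. Mixtures of log-convex functions are log-convex by Hölder's inequality, which gives both lower bounds.

Since $\gamma|x+\sqrt vz|^2\le|z|^2+\frac\gamma{1-\gamma}|x|^2$, the function $f(x+\sqrt vz)-\frac12|z|^2-\frac{\gamma}{2(1-\gamma)}|x|^2$ is jointly concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), which gives the upper bound. ∎

**Lemma 2** (Föllmer, 1985; see Lehec, 2013). *Let $f$ be as in Lemma 1 and let $B$ be a Brownian motion on $[0,1]$. The equation $dU_u=dB_u+\nabla f^{1-u}(U_u)\,du$, $U_0=0$, has a unique strong solution. The law of $U_1$ is proportional to $e^f\phi$, and the drift at time $u$ equals $\mathbb E_u\nabla f(U_1)$.*

This is the Doob transform of Brownian motion by $e^f$. Its drift is uniformly Lipschitz by Lemma 1.

*Proof of Theorem 1.* Let $f=\Psi_t(y_{<t},\cdot)$. Shifting $Z$ gives $F_t(\delta)=|\delta|^2/2+f^1(-\delta)$, so

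$$(1-\gamma_0)I\preceq\nabla^2F_t\preceq(1-\gamma_0)^{-1}I.\tag{5}$$

Put $m_t=\nabla f^1(-\delta_t^*)=\int\nabla f\,dq_t$. The optimality condition is $m_t-\delta_t^*\in\partial\chi(\delta_t^*)$. Thus

$$\nabla F_t(\delta_t^*)=\delta_t^*-m_t,\qquad\delta_t^*=\operatorname{prox}(m_t).\tag{6}$$

Freeze $\delta$ at $\delta_t^*(y_{<t})$. As a function of the history, $\chi(\delta)+F_t(\delta)$ lies above $\Psi_{t-1}$ and touches it at $y_{<t}$. Their gradients agree there:

$$\nabla_i\Psi_{t-1}=\int\nabla_i\Psi_t\,dq_t\qquad(a<i<t).\tag{7}$$

Now construct $\tilde Y_t$ successively, by applying Lemma 2 on $[t-1,t]$ to $y\mapsto\Psi_t(\tilde Y_{<t},y)-\delta_t^{*\top}y$. Then

$$\tilde Y_t=B_t-B_{t-1}+\int_{t-1}^t\mathbb E_u\big[\nabla_t\Psi_t(\tilde Y_{\le t})\big]du-\delta_t^*.$$

Iterating (7) gives $\nabla_t\Psi_t(\tilde Y_{\le t})=\mathbb E_tG_t$. Hence $m_t=\mathbb E_{t-1}G_t$, and (4) follows. ∎

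When all the $G_t$ equal one variable $G$, we write $\mathcal A(G)=\sum_th_t(G)$.

**Proposition 1.** *We have $\|h_t(G)-h_t(G')\|\le\|G_t-G'_t\|$. Consequently $\mathcal A$ is Lipschitz on $L^2$ with constant $L_{\mathcal A}=\ell$. If $\chi=0$, one may take $L_{\mathcal A}=1$.*

*Proof.* Write

$$h_t(G)=\int_{t-1}^t(\mathbb E_u-\mathbb E_{t-1})G_t\,du+(\mathrm{Id}-\operatorname{prox})(\mathbb E_{t-1}G_t).$$

The first term is orthogonal to every variable known at time $t-1$. With $D=G_t-G'_t$, the squared distance is therefore at most $\|(\mathbb E_t-\mathbb E_{t-1})D\|^2+\|\mathbb E_{t-1}D\|^2\le\|D\|^2$.

If $\chi=0$, the second term vanishes, so $\mathcal A$ is linear and the $h_t(G)$ are martingale differences. Then $\|\mathcal A(G)\|^2\le\sum_t\|(\mathbb E_t-\mathbb E_{t-1})G\|^2\le\|G\|^2$. ∎

### 3.2 Multilevel Approximation of $\delta^*$

Suppose that $\Psi_t=\psi_t(S_t)$ depends only on $S_t=Y_1+\dots+Y_t$, as happens for a constant drift, and put $g_t=\nabla\psi_t$. The touching argument behind (7) gives $g_{t-1}(S_{t-1})=\int g_t(S_{t-1}+y)\,q_t(dy)=m_t$. So $g_t(S_t)$ is a martingale under the tilted law. Starting from $S_a=x$, equation (4) becomes

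$$G=g_b\big(x+B_b+\mathcal A(G)\big),\qquad g_a(x)=\mathbb EG,\qquad\delta^*_{a+1}=\operatorname{prox}(g_a(x)).\tag{8}$$

This is a contraction when $\operatorname{Lip}(g_b)L_{\mathcal A}<1$. Iterating it with ordinary nested simulation would multiply the cost by a polynomial at each iteration. Multilevel sampling (Giles, 2008) reduces that factor to a constant.

**Averaging.** Fix $p>2$. A *scheme* for a function $F$ of a random input, with *scale* $w$ and *price* $P\ge1$, is a family of randomized procedures $(\hat F_\eta)_{\eta>0}$ with three properties:

- $\|\hat F_\eta-F\|\le\eta w$ for every $\eta$;
- for $\eta<1$, the procedure uses at most $P\eta^{-p}$ operations;
- for $\eta\ge1$, it returns a fixed known constant.

**Lemma 3.** *Take a scheme for $F(\xi,\zeta)$, where $\zeta$ is independent of $\xi$ and consists of boundedly many Brownian paths and uniform variables. For $\eta<1$ and $0<\theta\le1$, there is a procedure $\operatorname{Avg}_\zeta[\hat F_\eta]$ with input $\xi$ such that*

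$$\big\|\operatorname{Avg}_\zeta[\hat F_\eta]-\mathbb E[\hat F_\eta\mid\xi]\big\|\le\theta\eta w.$$

*It calls only $\hat F_{\eta'}$ with $\eta'\ge\eta$ and uses at most $K_p\theta^{-2}P\eta^{-p}$ operations. The constant $K_p$ depends only on $p$ and is bounded for $p\ge3$.*

*Proof.* Let $J$ be the least integer with $2^J\eta\ge1$. For each $0\le j<J$, average $N_j=\lceil15\cdot4^j(j+1)^2\theta^{-2}\rceil$ conditionally independent copies of $\hat F_{2^j\eta}-\hat F_{2^{j+1}\eta}$. Each copy uses a fresh $\zeta$, shared by its two terms. Return the sum of these averages plus the constant $\hat F_{2^J\eta}$.

The conditional mean telescopes to $\mathbb E[\hat F_\eta\mid\xi]$. The mean conditional variance is at most $\sum_j9\cdot4^j\eta^2w^2/N_j\le(\theta\eta w)^2$. The cost is at most $C\theta^{-2}P\eta^{-p}\sum_j(j+1)^22^{(2-p)j}$. ∎

**The algorithm.** Let $B^{[u]}$ follow $B$ up to time $u$ and continue with fresh independent increments. It is again a Brownian motion, and averaging over the fresh increments computes $\mathbb E_u$. Let $\tau$ be uniform on $\{a+1,\dots,b\}$ and $u$ uniform on $[\tau-1,\tau]$.

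> **Algorithm 1: one epoch.**
>
> **Input:** a state $x$, a routine $\hat g_{b,\eta}$ that estimates $g_b$, and a bound $\gamma\ge\operatorname{Lip}(g_b)L_{\mathcal A}$.
>
> Set $\theta=L_{\mathcal A}/(5p\ell)$ and $\gamma'=\gamma(p+1)/(p-1)$.
>
> For $\eta\ge1$, put $\hat G_\eta=0$, $\hat h_\eta=-\operatorname{prox}(0)$ and $\hat{\mathcal A}_\eta=-\ell\operatorname{prox}(0)$. For $\eta<1$, define recursively:
>
> 1. $\hat h_\eta(B,\tau)=\operatorname{Avg}[\hat G_\eta(B^{[u]})]-\operatorname{prox}\big(\operatorname{Avg}[\hat G_\eta(B^{[\tau-1]})]\big)$, averaging over $u$ and the fresh increments;
> 2. $\hat{\mathcal A}_\eta(B)=\ell\operatorname{Avg}_\tau[\hat h_\eta(B,\tau)]$;
> 3. $\hat G_\eta(B)=\hat g_{b,\eta/(3p)}\big(x+B_b+\hat{\mathcal A}_{\eta/\gamma'}(B)\big)$.
>
> **Return** $\hat g_{a,\eta}(x)=\operatorname{Avg}_B[\hat G_{\eta/2}(B)]$, using $\theta=1$ in this last average.

The output has the same form as the input routine, so epochs can be chained from $N$ back to the present. Given $R>0$, say that *$g_t$ has price $P\ge1$* if, for all $x$ and $\eta<1$, a routine with at most $P\eta^{-p}$ operations achieves

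$$\|\hat g_{t,\eta}(x)-g_t(x)\|\le\eta\,(R+|g_t(x)|).$$

**Proposition 2.** *There are constants $c_p$ and $K'_p$ depending only on $p$, with $K'_p$ bounded for $p\ge3$, such that the following holds. Suppose that (8) holds with $\|G-\mathbb EG\|\le R$ for every $x$, and that*

$$K'_p\,(p\ell/L_{\mathcal A})^4\,\gamma^p\le1.\tag{9}$$

*If $g_b$ has price $P$, then $g_a$ has price $c_pP$.*

The proof is in Appendix B.2. Averaging raises the price by a polynomial in $p$, while contraction lowers it by $\gamma^p$. For large $p$ the contraction wins.

## 4 Application to Specific Statistical Models

### 4.1 Constant Drift with a Log-Concave Prior (LC)

After whitening by the known covariance, the model is

$$Y_t\mid\mu\overset{\text{i.i.d.}}\sim\mathcal N(\mu,I),\qquad\mu\sim\pi_0,$$

where $\pi_0$ is log-concave and $n\ge1$. This includes Gaussian and Laplace priors, and their restrictions by sign or ranking views. Here

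$$\psi_N(x)=\log\int e^{\mu^\top x-N|\mu|^2/2}\,\pi_0(d\mu).$$

Thus $g_N(x)$ is the posterior mean after $N$ observations with sum $x$. The oracle returns one posterior draw for a prescribed sample size and sum.

As an example, take $\pi_0=\mathcal N(0,\nu^{-1}I)$ and $\chi=0$. Then $g_N(x)=x/(N+\nu)$ and $\mathbb E\mathcal A(G)=0$, so (8) gives $\delta^*_{n+1}=S_n/(n+T+\nu)$. The one-period solution is $S_n/(n+1+\nu)$. With a constraint, equation (8) is nonlinear even for this prior.

**Power utility.** In a Black–Scholes market, an investor who maintains proportions $\omega_t$ during period $t$ has discounted log-wealth $\sum_t(\omega_t^\top Y_t-|\omega_t|^2/2)$ in whitened units. For relative risk aversion $1+\lambda>1$, put $\delta=\lambda\omega$ and $\chi(\delta)=|\delta|^2/(2\lambda)$, plus any convex constraint. Her problem is then an instance of ours.

### 4.2 Constant Drift with a Bounded Prior (BP)

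The likelihood and the oracle are as above, and $\chi=0$. The prior is any probability measure on $\{|\mu|\le s\}$, so $s$ bounds the Sharpe ratio per period. It may be discrete or multimodal.

### 4.3 Log-Concave Path Laws (LP)

The predictive law has density $e^{-V}$ on $\mathbb R^{dT}$, with $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$ and $\kappa=\beta/\alpha$. We rescale so that $\alpha+\beta=2$ and take $\Psi_N=|y|^2/2-V$. The oracle evaluates $\nabla_tV$. We suppose that each $\nabla_tV$ depends on a known set of at most $r$ dates, which always holds with $r=T$. Signals that cannot be traded are included by constraining their positions to zero.

A Gaussian-process drift with known noise covariance is of this type. In whitened units, $\kappa\le1+\|K\|_{\rm op}$, where $K$ is the posterior covariance of the future drift path.

Another example is an autoregression with a known matrix of norm $\rho<1$ and log-concave innovations of condition number $\kappa_0$. There $r=3$ and $\kappa\le\kappa_0(1+\rho)^2/(1-\rho)^2$.

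**Remark (Wishart priors).** Nguyen et al. also place a Wishart prior on the precision. Given the other parameters, the variance of a nonzero position is then inverse-gamma, so the expectation in (1) is infinite; compare Geweke (2001). We do not treat unknown covariances.

The next lemma shows that optimal trading preserves the curvature bounds of each model.

**Lemma 4.**

1. *In LC, $\psi_t$ is convex and $g_t$ is $(1/t)$-Lipschitz for $n\le t\le N$.*
2. *In BP, for $t\le N-1$, $\psi_t$ is smooth and convex, $|g_t|\le s$, and $g_t$ is $\gamma_0$-Lipschitz with $\gamma_0=s^2/(1+s^2)$. Moreover, $\operatorname{Lip}(g_{N-1-k})\le(1+s^2)\sqrt s\,k^{-1/4}$ for $k\ge1$.*
3. *In LP, every $\nabla\Psi_t$ is $e^{-2/\kappa}$-Lipschitz.*

## 5 Theoretical Guarantees

### 5.1 Complexity Upper Bounds

Let $M_0$ be a given upper bound on $|\operatorname{prox}(0)|$, and also on $|g_N(0)|$ in LC or on $|\nabla V(0)|$ in LP. We measure the size of the decision problem of period $t$ by

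$$\Xi=2+dT+1/\varepsilon+M_0+\sum_{i<t}|Y_i|.$$

**Theorem 2 (Log-concave priors).** *Consider model LC with any closed proper convex cost $\chi$.*

1. *For every $p>2$ there are constants $n_p$ and $C_p$, with $n_p=1$ for all sufficiently large $p$, such that the following holds when $n\ge n_p$. For $n\le t<N$, $x\in\mathbb R^d$ and $\eta<1$, one can compute $\hat g$ with $\|\hat g-g_t(x)\|\le\eta(\sqrt d+|g_t(x)|)$ in at most*
$$C_p\,(1+T/n)^{C_p}\,\eta^{-p}$$
*operations.*
2. *There is an $\varepsilon$-optimal randomized strategy in which each decision takes at most $\Xi^{C}$ operations.*

The count in the first statement does not depend on $d$, the prior or the cost. For $T\le n$ it does not depend on the horizon either. The exponent $p$ can be taken arbitrarily close to 2, the exponent of plain Monte Carlo for a single expectation.

Posterior draws are used only to estimate $g_N$, so any estimator with the same mean-square error can replace them. Estimating $g_N$ is a log-concave integration, which takes polynomial time in the usual oracle model (Lovász and Vempala, 2007). For a Gaussian prior on the drift and the simplex as decision set, the algorithm needs only Gaussian draws and convex quadratic programs.

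**Theorem 3 (Arbitrary bounded priors).** *In model BP, where $\chi=0$, there is a constant $C_s$ depending only on $s$ with the following properties. For $\eta<1$, the optimal position can be computed with root-mean-square error $\eta$ in at most $C_s(\log(T+2)/\eta)^{C_s}$ operations. There is an $\varepsilon$-optimal randomized strategy in which each decision takes at most $(2+T/\varepsilon)^{C_s}$ operations.*

**Theorem 4 (Log-concave path laws).** *In model LP with any closed proper convex cost, there is an $\varepsilon$-optimal randomized strategy in which each decision takes at most $(\kappa\Xi)^{C\kappa\log(2\kappa r)}$ operations.*

For fixed $\kappa$ this bound is quasi-polynomial, and for fixed $\kappa$ and $r$ it is polynomial.

### 5.2 Hardness

One might expect planning to be easy whenever inference is. This fails for finite Gaussian mixtures, where posteriors are explicit and (1) is a tractable convex program (Luxenberg and Boyd, 2024).

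**Theorem 5.** *Let $n=0$, $T=2$ and $\chi=0$. Let $Y_t=\mu_t+Z_t$ with independent standard Gaussian noise, where $(\mu_1,\mu_2)$ is uniform on a given list of pairs of integer vectors written in unary. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm produces the first position of a 1-optimal strategy on all such instances.*

The hard instances have a drift that changes between the periods, and their Sharpe ratios grow polynomially with the instance size. All proofs are in Appendix B.

## 6 Conclusion

For Gaussian returns with known covariance and a log-concave prior on the drift, dynamic portfolio choice under exponential utility and convex constraints reduces in polynomial time to posterior sampling. The value function at time $t$ has curvature at most $1/t$. The tilted measure therefore solves a contraction over each doubling of the sample size, and there are only logarithmically many doublings.

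**Limitations.** The guarantees concern complexity. The constants in our proofs are large, and we report no numerical experiments. Unknown covariances, unknown autoregressive coefficients and transaction costs are not covered.

**Open cases.** We do not know whether Theorem 3 extends to constrained portfolios, or whether the factor $\log r$ in the exponent of Theorem 4 is necessary.

## A Relation to Multistage Optimization and Multilevel Picard Methods

The general guarantees for multistage problems are exponential in at least one parameter. For scenario trees it is the horizon (Shapiro and Nemirovski, 2005). For stochastic dual dynamic programming it is the state dimension (Lan, 2022). For the on-demand methods of Goldberg and Chen (2018) and Zhang and Jaillet (2025), it is a power of the inverse accuracy. Bauder et al. (2017) address a different question, namely the posterior law of the multi-period weights that would be optimal with known parameters.

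Algorithm 1 is a multilevel Picard method in the sense of E et al. (2021), and the idea of combining fixed-point iteration with multilevel sampling is theirs. The bounds of Hutzenthaler et al. (2022) require a Lipschitz nonlinearity and grow at least exponentially with the horizon. Those of Beck et al. (2023) concern finite action sets and a fixed discount factor. Syed and Wang (2023) treat nested expectations of fixed depth. Here we iterate along the tilted dynamics, where the relevant Lipschitz constant is the curvature $1/t$. This reduces the nesting depth from $T$ to $O(\log T)$.

Several other ingredients are classical. For $\chi=0$, the tilted measure is the minimal entropy martingale measure (Frittelli, 2000). Solving a forward-backward system on short intervals and joining the solutions goes back to Antonelli (1993) and Delarue (2002). The bound $1/t$ for an uncontrolled posterior covariance is familiar from stochastic localization (Eldan, 2013).

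## B Proofs

### B.1 Proof of Lemma 4

**Model LC.** The Hessian of $\psi_N$ is the covariance of an $N$-strongly log-concave measure. It lies between $0$ and $I/N$ (Brascamp and Lieb, 1976).

Suppose that the claim holds at some $t\ge n+1\ge2$. By Hölder's inequality, $\chi(\delta)+\log\mathbb E\,e^{\psi_t(x+Z)-\delta^\top Z}$ is jointly convex in $(x,\delta)$. Its partial minimum $\psi_{t-1}$ is therefore convex. Also

$$\psi_{t-1}(x)=\min_\delta\{\chi(\delta)+|\delta|^2/2+\psi_t^1(x-\delta)\},\tag{10}$$

and Lemma 1 gives $\nabla^2\psi_t^1\preceq I/(t-1)$. Thus $\psi_{t-1}(x)-|x|^2/(2(t-1))$ is an infimum of concave functions, hence concave. Together with convexity, this shows that $g_{t-1}$ exists and is $1/(t-1)$-Lipschitz.

**Model LP.** The gradient of $\Psi_N$ has Lipschitz constant at most $(\kappa-1)/(\kappa+1)\le\gamma:=e^{-2/\kappa}$. Suppose that $\nabla\Psi_t$ is $\gamma$-Lipschitz, and write $x=y_{<t}$.

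The function $\Psi_t(x,z)+\gamma|x|^2/2-\delta^\top z$ is convex in $(x,\delta)$. As above, $\Psi_{t-1}+\gamma|x|^2/2$ is convex. The function $\Psi_t(x,z)-\gamma|x|^2/2-|z|^2/2-\delta^\top z$ is concave in $(x,z)$. By Prékopa's theorem, $\Psi_{t-1}-\gamma|x|^2/2$ is an infimum of concave functions. Hence $\nabla\Psi_{t-1}$ is $\gamma$-Lipschitz.

**Model BP.** We have $\psi_N^1(x)=\log\int e^{\mu^\top x-(N-1)|\mu|^2/2}\pi_0(d\mu)$. This function is $s$-Lipschitz, and its Hessian lies between $0$ and $s^2I$.

For $\chi=0$, formula (10) is a Moreau envelope. It preserves smoothness, convexity and the Lipschitz constant, and it turns a Hessian bound $L$ into $L/(1+L)$. Lemma 1 turns $L$ into $L/(1-L)$, and the map $f\mapsto f^1$ also preserves Lipschitz constants. The bounds $s$ and $\gamma_0$ therefore hold for all $t\le N-1$.

It remains to prove the decay. Let $a=N-1-k$ and $a<t\le N-1$. Let $X_t$ and $X'_t$ be the tilted sums started from $x$ and $x+v$, driven by the same $B$. Equation (8) on $[a,t]$ and Proposition 1 give

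$$\|X'_t-X_t-v\|\le\|g_t(X'_t)-g_t(X_t)\|\le\gamma_0\|X'_t-X_t-v\|+\|g_t(X_t+v)-g_t(X_t)\|.$$

Consequently

$$(1-\gamma_0)\,|g_a(x+v)-g_a(x)|\le\|g_t(X_t+v)-g_t(X_t)\|.$$

Let $v\to0$ along a unit vector $e$. Dominated convergence and $0\preceq\nabla g_t\preceq I$ yield

$$(1-\gamma_0)^2|\nabla g_a(x)e|^2\le\mathbb E|\nabla g_t(X_t)e|^2\le\mathbb E\,e^\top\nabla g_t(X_t)e.$$

Given the past, $X_t$ has a density $q$ with $(1-\gamma_0)I\preceq-\nabla^2\log q\preceq I$. In particular $\int(\partial_e\log q)^2q\le1$. Integration by parts and the Cauchy–Schwarz inequality give

$$\big(\mathbb E_{t-1}\,e^\top\nabla g_t(X_t)e\big)^2\le\operatorname{Var}_{t-1}\big(e^\top g_t(X_t)\big).$$

The martingale $e^\top g_t(X_t)$ is bounded by $s$, so these variances have total expectation at most $s^2$. Summing over the $k$ values of $t$ gives $k(1-\gamma_0)^4|\nabla g_a(x)e|^4\le s^2$. Since $(1-\gamma_0)^{-1}=1+s^2$, this is the claim. ∎

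### B.2 Proof of Proposition 2

Fix $x$ and put $w=R+|g_a(x)|$, so that $\|G\|\le w$. The algorithm does not need to know $w$. We show that $\hat G$ is a scheme for $G$ with scale $w$ and price $P'=C(3p)^pP$.

Since $\gamma'^p\le9\gamma^p$, condition (9) with $K'_p\ge18$ implies $\gamma'<1$. The procedure $\hat G_\eta$ calls $\hat G_{\eta'}$ only for $\eta'\ge\eta/\gamma'$. We may therefore use induction on the least $j\ge0$ with $\eta\ge\gamma'^j$. For $\eta\ge1$, the error bound for $\hat G_\eta$ and the bounds (11) and (12) below follow from $\|G\|\le w$ and Proposition 1.

**Step 1.** Suppose that the claim holds at all accuracies at least $\eta$. Put $\tilde G=\mathbb E[\hat G_\eta\mid B]$, so that $\|\tilde G-G\|\le\eta w$. Each resampled path has the law of $B$, so Lemma 3 applies to both averages in line 1. They are within $\theta\eta w$ of $\int_{\tau-1}^\tau\mathbb E_u\tilde G\,du$ and of $\mathbb E_{\tau-1}\tilde G$, respectively. With Proposition 1 we get

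$$\|\hat h_\eta-h_\tau(\tilde G)\|\le2\theta\eta w,\qquad\|\hat h_\eta-h_\tau(G)\|\le(1+2\theta)\eta w.\tag{11}$$

At these accuracies, $\hat h$ is thus a scheme for $h_\tau(G)$ with scale $3w$ and price $CK_p\theta^{-2}P'$.

**Step 2.** By Lemma 3, $\hat{\mathcal A}_\eta/\ell$ is within $3\theta\eta w$ of $\mathbb E[\hat h_\eta\mid B]$. By (11), the latter is within $2\theta\eta w$ of $\mathcal A(\tilde G)/\ell$. Hence

$$\|\hat{\mathcal A}_\eta-\mathcal A(G)\|\le(L_{\mathcal A}+5\ell\theta)\eta w=L_{\mathcal A}(1+1/p)\eta w.\tag{12}$$

This step costs at most $CK_p^2\theta^{-4}P'\eta^{-p}$ operations.

**Step 3.** Let $\eta<1$, and suppose that the claim holds at all accuracies at least $\eta/\gamma'$. Put $\hat X=x+B_b+\hat{\mathcal A}_{\eta/\gamma'}$. By (8) and (12),

$$\|g_b(\hat X)-G\|\le\gamma(1+1/p)\eta w/\gamma'=(1-1/p)\eta w.$$

In particular $R+\|g_b(\hat X)\|\le3w$. The routine $\hat g_{b,\eta/(3p)}$ uses fresh randomness, so it adds an error of at most $\eta w/p$. Thus $\|\hat G_\eta-G\|\le\eta w$.

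The number of operations is at most

$$\big[CK_p^2\,(5p\ell/L_{\mathcal A})^4\,9\gamma^p\,P'+(3p)^pP+C\big]\eta^{-p}.$$

Choose $K'_p$ so that (9) makes the first term in the bracket at most $P'/2$. The other two terms total at most $P'/2$ if the constant in $P'$ is large enough. This closes the induction.

Finally, the returned average has bias at most $\eta w/2$ and fluctuation at most $\eta w/2$. It costs at most $K_p2^pP'\eta^{-p}$ operations. ∎

### B.3 From Mean-Square Error to Utility

The CE is sensitive to rare large errors, so a mean-square bound alone is not sufficient.

**Lemma 5.** *Suppose that (5) and (6) hold. Put $c=2/(1-\gamma_0)$ and $e_0^2=\varepsilon/(72cT)$. Suppose that at each history we know a bound $M\ge|m_t|$ and have an estimator of $m_t$ with root-mean-square error at most $e_0$. Then $C(cM^2+\log(2+T/\varepsilon))$ calls to this estimator per period give an $\varepsilon$-optimal strategy.*

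*Proof.* For any $\hat m$, let $\hat\delta=\operatorname{prox}(\hat m)$. Since $\hat m-\hat\delta\in\partial\chi(\hat\delta)$, relations (5) and (6) show that playing $\hat\delta$ gives

$$\Delta_t\le\big[(\hat m-\hat\delta)-(m_t-\delta_t^*)\big]^\top(\hat\delta-\delta_t^*)+\frac{|\hat\delta-\delta_t^*|^2}{2(1-\gamma_0)}\le c\,|\hat m-m_t|^2.$$

We use the selection rule of Nemirovski and Yudin (1983). Draw $k$ independent estimates. Select the one that is the center of the smallest ball containing more than half of them, and project it onto $\{|m|\le M\}$ to obtain $\hat m$.

Each estimate is within $2e_0$ of $m_t$ with probability at least $3/4$. By Hoeffding's inequality, a majority are, except with probability $e^{-k/8}$. In that case the selected ball has radius at most $4e_0$ and contains a good estimate, so $|\hat m-m_t|\le6e_0$. In all cases $|\hat m-m_t|\le2M$. Therefore

$$\mathbb E[e^{\Delta_t}\mid\text{past}]\le e^{\varepsilon/(2T)}+e^{4cM^2-k/8}.$$

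For the stated $k$, the last term is at most $\varepsilon/(2T)$, and (3) follows. ∎

### B.4 Proof of Theorem 2

By Lemma 4, Theorem 1 applies with $\gamma_0=1/2$. The kernel $q_t$ is $(1-1/t)$-strongly log-concave and $g_t$ is $(1/t)$-Lipschitz. The Brascamp–Lieb inequality then bounds the mean squared increment of the martingale $g_t(S_t)$ by $d/(t(t-1))$. Summing over $t>a\ge1$ gives $\|G-\mathbb EG\|^2\le d$ on every epoch. We take $R=\sqrt d$.

The average of $\lceil\eta^{-2}\rceil$ posterior draws estimates $g_N$ with error at most $\eta\sqrt{d/N}$. So $g_N$ has price $C$.

With $L_{\mathcal A}=\ell$, condition (9) reads $K'_pp^4\gamma^p\le1$. Choose $\gamma\in(0,1/2]$ satisfying it, taking $\gamma=1/2$ for all large $p$. Put $n_p=\lceil1/\gamma\rceil-1$.

Starting from $a=t$, define successive epochs by $b=\min\{N,\lfloor a/(1-\gamma)\rfloor\}$. Then $\operatorname{Lip}(g_b)\,\ell\le\ell/b\le\gamma$. Since $a\ge n_p$, every epoch but the last has length $\lfloor\gamma a/(1-\gamma)\rfloor\ge\max\{1,\gamma a/2\}$. Hence there are at most $1+C\gamma^{-1}\log(N/n)$ epochs. Each multiplies the price by $c_p$, by Proposition 2. This proves the first statement.

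For the second statement, fix an absolute $p$ for which $\gamma=1/2$. On each epoch, (8) and Proposition 1 give

$$\|G\|\le|g_b(x)|+\tfrac12\big(\sqrt d+|\operatorname{prox}(0)|+\|G\|\big).$$

So $|g_a(x)|\le2|g_b(x)|+\sqrt d+M_0$. Iterating over at most $1+\log_2(N/n)$ epochs yields the computable bound

$$|g_t(x)|\le M:=2(1+T)\big(2M_0+|x|+\sqrt d\big).$$

Apply the first statement with $\eta=\min\{1/2,\ e_0/(\sqrt d+M)\}$, and then Lemma 5. Both $M$ and $1/\eta$ are at most $\Xi^C$. ∎

### B.5 Proof of Theorem 3

Take $R=s$, which is admissible because $|G|\le s$.

**The last period.** By (10), $g_{N-1}(x)$ is the minimizer of the 1-strongly convex function $|\delta|^2/2+\psi_N^1(x-\delta)$. Start from $\delta^{(1)}=0$ and set

$$\delta^{(j+1)}=\delta^{(j)}-(\delta^{(j)}-\mu^{(j)})/j,$$

where $\mu^{(j)}$ is a posterior draw for $N-1$ observations with sum $x-\delta^{(j)}$. This is stochastic gradient descent with gradients bounded by $2s$. The mean squared errors satisfy $e_{j+1}^2\le(1-2/j)e_j^2+4s^2/j^2$, so $e_j^2\le4s^2/j$ for $j\ge3$. Thus $g_{N-1}$ has price $C$.

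**Earlier periods.** By Lemma 4, there is $k_0=k_0(s)\ge2$ such that $\operatorname{Lip}(g_{N-1-k})\le k^{-1/5}$ for $k\ge k_0$. Place the epoch boundaries at distances $0,k_0,k_0^2,k_0^4,\dots$ before $N-1$, stopping at the present time. We use $L_{\mathcal A}=1$. Condition (9) then holds on every epoch provided that

$$K'_p(pk_0)^4\gamma_0^p\le1\qquad\text{and}\qquad K'_p(pk^2)^4k^{-p/5}\le1\quad\text{for all }k\ge2.$$

Both hold for a large enough $p=p(s)$. There are $O(1+\log\log(T+2))$ epochs, so Proposition 2 gives price $C_s\log^{C_s}(T+2)$. Since $\delta^*_{t+1}=g_t(S_t)$ and $R+|g_t|\le2s$, the first claim follows.

Relations (5) and (6) hold for $t\le N-1$ by the proof of Theorem 1. They also hold for $t=N$, with $m_N=\delta_N^*$, because $I\preceq\nabla^2F_N\preceq(1+s^2)I$. Lemma 5 with $M=s$ gives the second claim. ∎

### B.6 Proof of Theorem 4

Use a single epoch from the present time $a$ to $b=N$, and put $\gamma=\gamma_0=e^{-2/\kappa}$. With $\tau$ uniform, $\|G_\tau\|^2=\ell^{-1}\sum_t\|G_t\|^2$. Equation (4) and Proposition 1 give

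$$\sqrt\ell\,\|G_\tau\|\le|\nabla\Psi_N(y_{\le a},0)|+\gamma\sqrt\ell\,\big(\sqrt d+|\operatorname{prox}(0)|+\|G_\tau\|\big).$$

Hence $\sqrt\ell\,\|G_\tau\|\le M:=C\kappa\Xi^2$. In particular $|m_{a+1}|\le M$.

We build a scheme for $G_\tau$ with input $(B,\tau)$ and scale $w=M/\sqrt\ell$. Take $p\ge3$, $\theta=1/(2p)$ and $\gamma'=\gamma(1+1/p)$. Put $\hat G_\eta=0$ for $\eta\ge1$. Define $\hat h$ as in Algorithm 1, passing the index $\tau$ to $\hat G$. Step 1 of Appendix B.2 applies with $\tilde G_\tau=\mathbb E[\hat G_\eta\mid B,\tau]$, so (11) holds. For $\eta<1$, set

$$\hat G_\eta(B,\tau)=\nabla_\tau\Psi_N\Big(y_{\le a},\ \big(B_t-B_{t-1}+\hat h_{\eta/\gamma'}(B,t)\big)_{t>a}\Big),$$

with independent internal randomness for different $t$.

The full gradient is $\gamma$-Lipschitz, so (11) gives $\|\hat G_\eta-G_\tau\|\le\gamma(1+2\theta)\eta w/\gamma'=\eta w$. At most $r+1$ of the arguments affect $\nabla_\tau\Psi_N$, and only these are computed.

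If the price at the coarser accuracies is $P$, the cost is at most $Crp^2\gamma^pP\eta^{-p}+Cr$. Choose $p=C\kappa\log(2\kappa r)$, with the constant large enough that the coefficient of $P\eta^{-p}$ is at most $1/2$ and $\gamma'<1$. The induction then closes with $P=Cr$.

Fixing $\tau=a+1$ gives a scheme for $G_{a+1}$ with scale $\sqrt\ell\,w=M$. By Lemma 3, we can estimate $m_{a+1}=\mathbb EG_{a+1}$ with error $e_0$ in at most $Cr(2+2M/e_0)^p$ operations. Lemma 5 completes the proof. ∎

### B.7 Proof of Theorem 5

We reduce from computing the clique number $\omega$ of a graph on the vertices $1,\dots,k$. Add an isolated vertex $0$, and let $A$ be the adjacency matrix. By Motzkin and Straus (1965), the maximum of $\rho^\top A\rho$ over probability vectors $\rho$ is $q=1-1/\omega$.

**The market.** Let $d=1+k(k+1)$ and $\sigma=k^3$. For $0\le i\le k$, choose $a_i,c_i\in\{0,1\}^{d-1}$, each with $k$ ones, such that $a_i^\top a_j=A_{ij}$ and $c_i^\top c_j=0$ for $i\ne j$. For the $a_i$, use one coordinate per edge and pad with private coordinates.

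Put $\epsilon_0=-1$ and $\epsilon_i=1$ for $i\ge1$. The prior is uniform on the $2(k+1)$ scenarios

$$\mu_1=\sigma(\epsilon_i,\pm a_i),\qquad\mu_2=\sigma(0,c_i).$$

**The second period.** For a distribution $\varpi$ on the scenarios, let $\bar\mu_1,\bar\mu_2$ be its mean drifts and $\operatorname{Ent}(\varpi)$ its entropy. The norm $|\mu_1|$ is the same in all scenarios. Up to an additive constant, which we drop,

$$\Psi_1(y)=\min_\delta\log\sum_{\text{scenarios}}e^{\mu_1^\top y-\mu_2^\top\delta+|\delta|^2/2}=\max_\varpi\Big\{\bar\mu_1^\top y-\tfrac12|\bar\mu_2|^2+\operatorname{Ent}(\varpi)\Big\}.$$

The second equality uses the Gibbs variational formula and the minimax theorem.

**The first period.** Write the first position as $(z,z')\in\mathbb R\times\mathbb R^{d-1}$. The function $F_1$ is convex, and it is even in $z'$ by the sign symmetry of the prior. So $F_1(z,z')\ge F_1(z,0)$. Define

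$$\tilde F(z)=\tfrac12\max_\varpi\big\{|\bar\mu_1-(z,0)|^2-|\bar\mu_2|^2\big\}.$$

Keeping a single $\varpi$ inside the Gaussian expectation gives $F_1(z,0)\ge\tilde F(z)$.

For a reverse bound, let $|z|\le\sigma$ and $\vartheta=1/(\sigma^2(k+4))$. The vector $v=\bar\mu_1-(z,0)$ satisfies $|v|^2\le1/\vartheta$, so

$$v^\top Z\le\frac{|v|^2}{2(1-\vartheta)}+\frac{1-\vartheta}2|Z|^2\le\frac{|v|^2}2+1+\frac{1-\vartheta}2|Z|^2.$$

Since $\mathbb E\,e^{(1-\vartheta)|Z|^2/2}=\vartheta^{-d/2}$, we obtain $F_1(z,0)\le\tilde F(z)+E$, where

$$E=1+\log(2k+2)+\tfrac d2\log(1/\vartheta)=O(k^2\log k).$$

**Computing $\tilde F$.** Let $\rho$ be the marginal of $\varpi$ on the vertices. The $a_i$ have nonnegative entries, so it is optimal to use only plus signs. Moreover,

$$\Big|\sum_i\rho_ia_i\Big|^2-\Big|\sum_i\rho_ic_i\Big|^2=\rho^\top A\rho.$$

Given $\rho_0=1-u$, the maximum of the expression in braces is therefore $(\sigma(2u-1)-z)^2+\sigma^2u^2q$. This is convex in $u\in[0,1]$, so

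$$\tilde F(z)=\tfrac12\max\big\{(\sigma-z)^2+\sigma^2q,\ (\sigma+z)^2\big\}.$$

The minimizer is $z^*=\sigma q/4$, and $\tilde F(z)-\tilde F(z^*)\ge\frac34\sigma|z-z^*|$.

**Recovering the clique number.** The first position of a 1-optimal strategy satisfies $\mathbb E\,e^{F_1(z,z')}\le e^{1+\min F_1}$. By Markov's inequality, $F_1(z,z')\le\min F_1+3$ with probability at least $1-e^{-2}>2/3$. On that event $\tilde F(z)\le\tilde F(z^*)+E+3$, and hence

$$\Big|\frac{4z}\sigma-q\Big|\le\frac{16(E+3)}{3\sigma^2}=O(k^{-4}\log k).$$

The possible values of $q$ are at least $k^{-2}$ apart. For large $k$, rounding $4z/\sigma$ therefore recovers $\omega$. The instance has polynomial size in unary, which completes the reduction. ∎
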